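# Accelerated Dual Space Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maddison, Paulin, Teh, and Doucet [15] showed that gradient descent preconditioned by a dual reference function $k$ reaches relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number of $k$ relative to the conjugate of the objective. Under the same relative conditions, we give a scheme that needs $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations whenever $k$ is a function of the Euclidean norm. The constant is absolute, and the growth of $k$ is unrestricted. For finite-valued objectives, a variant achieves nearly the same bound without knowing $k$. More generally, if the sublevel sets of $k^*$ are uniformly convex of power type $m$, then $\kappa$ improves to $\kappa^{1-1/m}$. Lower bounds for power functions show that this exponent is optimal among deterministic methods for every $m\ge2$.

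## 1 Introduction

### 1.1 Setup and method

Our problem is to minimize a Legendre convex function $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$, given its gradient on $X=\operatorname{int}(\operatorname{dom}f)$. Dual space preconditioning [15] uses a second Legendre function $k$ and repeats the step

$$x^+=x-\tfrac1L\nabla k(\nabla f(x)).\tag{1}$$

Throughout, we work under the hypotheses that give linear convergence in [15].

**Assumption 1.** The functions $f$ and $k$ are Legendre, $k$ is minimized at $0$, and $0<\mu\le L$. The set $U=\operatorname{int}(\operatorname{dom}f^*)$ is contained in $\operatorname{int}(\operatorname{dom}k)$, and both $Lf^*-k$ and $k-\mu f^*$ are convex on $U$.

We normalize $k(0)=0$ and write $\kappa=L/\mu$. By Lemma 2.1 below, $f$ has a unique minimizer $x_\star$. Let $f_\star=f(x_\star)$ and, for a starting point $x_0\in X$, let $\Delta_0=f(x_0)-f_\star$. Theorem 3.2 and Remark 2 of [15] state that the iterates of (1) satisfy

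$$k(\nabla f(x_i))\le L(1-1/\kappa)^i\Delta_0.\tag{2}$$

For quadratic $k$, momentum replaces $\kappa$ by $\sqrt\kappa$ [19]. The classical argument needs fixed upper and lower bounds on the curvature of $f$. Assumption 1 supplies neither, since it allows the curvature to vanish or blow up at $x_\star$. We show that it is enough to control the shape of the sublevel sets of $k^*$.

The simplest case is an *isotropic* reference function, $k(p)=\psi(\|p\|_2)$. This includes the reference functions designed for the applications in [15, 16].

> **Accelerated dual space preconditioning (isotropic $k$, $X=\mathbb R^d$).** At a query point $x_i$ compute
> $$p_i=\nabla f(x_i),\quad v_i=\nabla k(p_i),\quad \hat x_i=x_i-\frac{v_i}L,\quad \lambda_i=\frac{\mu\|p_i\|_2}{2\|v_i\|_2}.$$
> Set $\eta=(2\kappa)^{-1/2}$, $y_0=z_0=\hat x_0$, $A_0=1$, and $B_0=\mu^2k^*(v_0)/(4L\|v_0\|_2^2)$. For $i\ge1$,
> $$x_i=\frac{y_{i-1}+2\eta z_{i-1}}{1+2\eta},\qquad \alpha_i=\eta\min\Big\{A_{i-1},\frac{B_{i-1}}{\lambda_i}\Big\},\tag{3}$$
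> $$A_i=A_{i-1}+\alpha_i,\quad B_i=B_{i-1}+\alpha_i\lambda_i,\quad y_i=y_{i-1}+\frac{(1+\eta)\alpha_i}{\eta A_i}(\hat x_i-y_{i-1}),\tag{4}$$
> $$z_i=\frac{B_{i-1}z_{i-1}+\alpha_i(\lambda_i\hat x_i-p_i)}{B_i}.\tag{5}$$
> Output $\bar x_i=z_i$ if $B_i>16\kappa^3A_i^2B_0$, and $\bar x_i=y_i$ otherwise.

Here $k^*(v_0)=\langle p_0,v_0\rangle-k(p_0)$, so every quantity is explicit. All our schemes stop if they meet a zero gradient, and we ignore this case from now on. For the scheme above, our main result, Theorem 3.3, gives

$$\tfrac1Lk(\nabla f(\bar x_i^+))\le f(\bar x_i)-f_\star\le3\kappa\Big(1+\frac1{\sqrt{2\kappa}}\Big)^{-i/3}\Delta_0.\tag{6}$$

The proof tracks two kinds of progress. The weight $A_i$ controls the error in function value at $y_i$, and $B_i$ controls the distance from $z_i$ to $x_\star$. The local curvature $\lambda_i$ may change arbitrarily between iterations, so neither weight is guaranteed to grow quickly. However, their product grows by a factor of at least $1+\eta$ in every iteration.

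The result extends in three ways. First, it holds on constrained domains, with $O(\log 2\kappa)$ domain membership tests per iteration. Second, it holds in other norms, with an exponent determined by their convexity. Finally, when $k$ is isotropic and $X=\mathbb R^d$, it suffices that a suitable $k$ exists: a line search replaces $\nabla k$, $L$, and $\mu$, so that only $\kappa$ is needed.

The result also has limits. It requires a geometric condition on $k$, although Theorem 4.1 shows that no exponent below $1$ can hold for all $k$. Outside Euclidean geometry, (5) becomes a convex subproblem, which does not involve $f$. Our lower bounds concern deterministic methods and power functions, and we do not claim optimality for each individual $k$.

Section 2 collects the convex analysis that we need, Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

### 1.2 Related literature

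The relative conditions come from Bauschke, Bolte, and Teboulle [3] and Lu, Freund, and Nesterov [14]. Primal relative smoothness alone does not permit acceleration [7], even for the entropy [1]. Accelerated primal methods therefore assume more, such as triangle scaling [9] or a generalized Cauchy–Schwarz inequality [6].

In the dual setting, the journal version [16] of [15] proves the rate $1-1/\kappa$ for function values. Later work treats composite problems [12], generalized smoothness [20], momentum [21], and adaptive step sizes [10]. Kim et al. [11] accelerate the decrease of $k(\nabla f)$ when $\nabla f$ is Lipschitz in a norm.

The closest work is that of Xu and Chen [23], who combine (1) with momentum and a mirror step. Their linear rate assumes that $f-\mu k^*$ is convex, and their acceleration also needs a compatibility condition. The first of these assumptions fails for the power functions of [15] whenever $x_\star\ne0$. To our knowledge, (6) is the first $\sqrt\kappa$ bound under Assumption 1 that covers all isotropic $k$.

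Several of our tools are borrowed. Lemma 2.2 is essentially the duality theory of Laude, Themelis, and Patrinos [13, Theorems 4.3 and 4.6]. We include a proof because they assume finite, supercoercive reference functions. Our potential is an estimate sequence [19] for proximal steps of varying length, as in Monteiro and Svaiter [17]. Damping the update after seeing the oracle's answer is an idea of Carmon et al. [5], and locating $x_\star$ in balls is the viewpoint of Bubeck, Lee, and Singh [4]. The lower bound builds on the resisting oracle of Nemirovski and Yudin [18] and on smoothing by infimal convolution, as in Guzmán and Nemirovski [8].

## 2 Convex analysis

### 2.1 Legendre functions and the dual relative conditions

A closed proper convex function $h$ is *Legendre* if it is differentiable and strictly convex on the nonempty set $\operatorname{int}(\operatorname{dom}h)$, and $\|\nabla h\|_2\to\infty$ at the boundary of this set. We use three standard facts [22, Theorem 26.5, Corollary 12.2.2, Lemma 26.2].

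- The conjugate $h^*(p)=\sup_x\{\langle p,x\rangle-h(x)\}$ is Legendre, and $\nabla h,\nabla h^*$ are inverse bijections between the interiors of the two domains.
- This supremum may be restricted to $\operatorname{int}(\operatorname{dom}h)$.
- Along a segment from an interior point to a boundary point, the derivative of $h$ tends to $+\infty$. In particular, minimizers are interior.

It follows that $k^*\ge0$, and that $k^*$ vanishes only at $0=\nabla k(0)\in\operatorname{int}(\operatorname{dom}k^*)$.

**Lemma 2.1.** *We have $U=\operatorname{int}(\operatorname{dom}k)$. In particular, $f$ has the unique minimizer $x_\star=\nabla f^*(0)$.*

*Proof.* Otherwise, some $\bar p\in\operatorname{int}(\operatorname{dom}k)$ lies on the boundary of $U$. Along a segment from a point of $U$ to $\bar p$, the derivative of $k$ stays bounded and that of $f^*$ tends to $+\infty$. This contradicts the convexity of $k-\mu f^*$. ∎

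Define the convex function $G=f^*-k/L$ on $U$, and let

$$g(y)=\sup_{p\in U}\{\langle p,y\rangle-G(p)\}.$$

The function $g$ appears only in the analysis. The next lemma shows that (1) is an implicit step on it.

**Lemma 2.2** (After [13]). *Let $x\in X$, $p=\nabla f(x)$, and $v=\nabla k(p)$.*

1. *For all $y,w$, we have $f(y+w)\le g(y)+k^*(Lw)/L$. In particular, $f\le g$ and $\operatorname{dom}g\subseteq X$.*
2. *We have $p\in\partial g(x^+)$ and $g(x^+)=f(x)-k^*(v)/L$. In particular, $\min g=g(x_\star)=f_\star$.*
3. *If $(F,y)$ is $(f,x)$ or $(g,x^+)$, then for all $u$,*
$$k^*(v+\mu(u-y))\le k^*(v)+\mu(F(u)-F(y)).$$

*Proof.* For part 1, take the supremum over $p'\in U$ in

$$\langle p',y+w\rangle-f^*(p')=[\langle p',y\rangle-G(p')]+[\langle p',Lw\rangle-k(p')]/L.$$

For part 2, $\nabla G(p)=x^+$, so the supremum defining $g(x^+)$ is attained at $p$. This gives both the subgradient and the value.

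For part 3, let $\Phi$ be $f^*$ or $G$, respectively. Then $k-\mu\Phi$ is convex on $U$, with gradient $v-\mu y$ at $p$. Its gradient inequality at $p$ rearranges to

$$\langle p',v+\mu(u-y)\rangle-k(p')\le[\langle p,v\rangle-k(p)]+\mu[\langle p',u\rangle-\Phi(p')]-\mu[\langle p,y\rangle-\Phi(p)].$$

The first bracket is $k^*(v)$, the second is at most $F(u)$, and the third is $F(y)$. Take the supremum over $p'\in U$. ∎

We record three consequences:

$$k^*(v)/L\le f(x)-f_\star\le k^*(v)/\mu,\tag{7}$$

$$k^*(\mu(u-x_\star))/\mu\le f(u)-f_\star\le k^*(L(u-x_\star))/L,\tag{8}$$

$$k(\nabla f(x^+))\le L(f(x)-f_\star).\tag{9}$$

For (7), use part 2, and part 3 with $u=x_\star$. For (8), use parts 3 and 1 with $y=x_\star$. For (9), testing the supremum defining $g(x^+)$ at $\nabla f(x^+)$ gives $k(\nabla f(x^+))/L\le g(x^+)-f(x^+)\le f(x)-f_\star$.

### 2.2 Round reference functions

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and constants $m\ge2$ and $\sigma\in(0,1]$, such that

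$$\|u\|^m\ge\|z\|^m+\langle\zeta,u-z\rangle+\sigma\|u-z\|^m\tag{10}$$

for all $u,z$ and all subgradients $\zeta$ of $\|\cdot\|^m$ at $z$. The Euclidean norm has $(m,\sigma)=(2,1)$. More generally, the inequality

$$\Big\|\frac{u+z}2\Big\|^m+c\Big\|\frac{u-z}2\Big\|^m\le\frac{\|u\|^m+\|z\|^m}2$$

implies (10) with $\sigma=2^{1-m}c$, by applying the subgradient inequality to its first term. For the $\ell_s$ and Schatten $s$-norms, it holds with $(m,c)=(s,1)$ if $2\le s<\infty$, and with $(m,c)=(2,s-1)$ if $1<s\le2$ [2].

**Definition 2.1.** The function $k$ is *$\chi$-round* if the following holds for every nonzero $p\in\operatorname{int}(\operatorname{dom}k)$. Let $v=\nabla k(p)$ and $S=\{w:k^*(w)\le k^*(v)\}$. There is $r>0$ such that $S\supseteq\{w:\|w\|\le r\}$ and

$$\|p\|_*\|w-v\|^m\le(\chi r)^{m-1}\langle p,v-w\rangle\quad\text{for all }w\in S.\tag{11}$$

This is a scale-invariant condition on each sublevel set separately, and it does not involve $f$. By (11), $\langle p,w\rangle\le\langle p,v\rangle$ on the ball of radius $r$, and the choice $w=0$ gives $\|v\|\le\chi r$. Hence

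$$r\le\langle p,v\rangle/\|p\|_*\le\chi r.\tag{12}$$

**Lemma 2.3.** *If $k(p)=\psi(\|p\|_*)$, then $k$ is $\chi$-round with $\chi=(m/\sigma)^{1/(m-1)}$ and $r=\|v\|$. In particular, every isotropic $k$ is $2$-round for the Euclidean norm.*

*Proof.* The function $k^*(w)=\sup_{s\ge0}\{s\|w\|-\psi(s)\}$ depends only on $\|w\|$. It is convex and has the unique minimizer $0$, so it increases strictly along rays wherever it is finite. Thus $S$ is the ball of radius $r=\|v\|$.

The vector $p=\nabla k^*(v)$ is an outer normal to $S$ at $v$, so $mr^{m-1}p/\|p\|_*$ is a subgradient of $\|\cdot\|^m$ at $v$. Now (10) with $z=v$ and $u=w$ gives (11). ∎

**Lemma 2.4.** *Let $k$ be $\chi$-round, let $x\in X\setminus\{x_\star\}$, and let $v,r$ correspond to $p=\nabla f(x)$.*

1. *For $y=x$ and for $y=x^+$,*
$$\|p\|_*\|y-x_\star\|^m\le(\chi r/\mu)^{m-1}\langle p,y-x_\star\rangle.$$
2. *If $0<\varepsilon<1$ and $\|u-x_\star\|\le\varepsilon r/L$, then $u\in X$ and $f(u)-f_\star\le\varepsilon(f(x)-f_\star)$.*

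*Proof.* By Lemma 2.2(3), $w=v+\mu(x_\star-y)$ belongs to $S$. Substituting it in (11) proves part 1.

For part 2, $L(u-x_\star)/\varepsilon\in S$, so $k^*(L(u-x_\star))\le\varepsilon k^*(v)$ by convexity. The bound follows from (7) and (8). It also shows that $f$ is finite on the open ball of radius $r/L$ about $x_\star$. ∎

## 3 Analysis of the accelerated scheme

We first isolate what the scheme needs from a single step. Let $F$ be $f$ or $g$, and let $K\ge1$.

**Definition 3.1.** A pair $(\hat x,p)$ with $0\ne p\in\partial F(\hat x)$ is a *$K$-step from $x$* if

$$\ell:=\frac{\langle p,x-\hat x\rangle}{\|p\|_*}>0\quad\text{and}\quad\lambda\|\hat x-x_\star\|^m\le\langle p,\hat x-x_\star\rangle,\quad\text{where }\lambda:=\frac{\|p\|_*}{(K\ell)^{m-1}}.\tag{13}$$

In particular, $\|\hat x-x_\star\|\le K\ell$.

The general scheme takes a $K$-step $(\hat x_i,p_i)$ from each $x_i$, with associated numbers $\ell_i,\lambda_i$. Given $\omega>0$, it starts from

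$$\eta=\tfrac12(4\sigma K^{1-m})^{1/m},\qquad y_0=z_0=\hat x_0,\qquad A_0=1,\qquad B_0=\frac\omega{(K\ell_0)^m}.\tag{14}$$

It then iterates (3) and (4), with $z_i$ defined as the minimizer of

$$E_i(u)=B_0\|u-\hat x_0\|^m+\sum_{j=1}^i\alpha_je_j(u),\qquad e_j(u)=2\langle p_j,u-\hat x_j\rangle+\lambda_j\|u-\hat x_j\|^m.$$

For the Euclidean norm and $m=2$, this is (5). In general, (10) and the sum rule for subdifferentials give

$$E_i(u)\ge E_i(z_i)+\sigma B_i\|u-z_i\|^m.\tag{15}$$

**Lemma 3.1** (Descent lemma). *Let $V_i=A_i(F(y_i)-f_\star)+E_i(x_\star)-E_i(z_i)$. For all $i\ge1$:*

1. *$y_i\in\operatorname{dom}F$.*
2. *$V_i\le V_{i-1}$.*
3. *$A_iB_i\ge(1+\eta)A_{i-1}B_{i-1}$.*

*Proof.* Drop the index $i$ from $\alpha,\hat x,p,\ell,\lambda,e$, and write $s=\|p\|_*$ and $\delta=\|z_i-z_{i-1}\|$. By (4),

$$A_iy_i=(A_{i-1}-\alpha/\eta)y_{i-1}+(\alpha+\alpha/\eta)\hat x.$$

The two coefficients are nonnegative and sum to $A_i$, which proves part 1 by induction.

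Adding (13) to $F(\hat x)-f_\star\le\langle p,\hat x-x_\star\rangle$ gives $F(\hat x)-f_\star\le-e(x_\star)$. By convexity,

$$\begin{aligned}A_i(F(y_i)-f_\star)-A_{i-1}(F(y_{i-1})-f_\star)&\le\frac\alpha\eta(F(\hat x)-F(y_{i-1}))+\alpha(F(\hat x)-f_\star)\\&\le\frac\alpha\eta\langle p,\hat x-y_{i-1}\rangle-\alpha e(x_\star).\end{aligned}$$

Applying (15) to $E_{i-1}$ and dropping the nonnegative second term of $e$, we also have

$$E_i(z_i)\ge E_{i-1}(z_{i-1})+\sigma B_{i-1}\delta^m+2\alpha\langle p,z_{i-1}-\hat x\rangle-2\alpha s\delta.$$

Since $E_i(x_\star)=E_{i-1}(x_\star)+\alpha e(x_\star)$, these bounds yield

$$\begin{aligned}V_i-V_{i-1}&\le\frac\alpha\eta\big\langle p,\hat x-y_{i-1}+2\eta(\hat x-z_{i-1})\big\rangle+2\alpha s\delta-\sigma B_{i-1}\delta^m\\&\overset{(a)}\le2\alpha s\Big(\delta-\frac\ell{2\eta}\Big)-\sigma B_{i-1}\delta^m\\&\overset{(b)}\le\Big(\tfrac12\alpha\lambda(2\eta K)^{m-1}-\sigma B_{i-1}\Big)\delta^m\overset{(c)}\le0.\end{aligned}$$

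In (a), the inner product equals $-(1+2\eta)s\ell$ by (3). In (b), we apply $t-1\le t^m/4$ with $t=2\eta\delta/\ell$. This inequality is trivial for $0\le t\le1$ and follows from $t-1\le t^2/4$ for $t\ge1$. In (c), we use $\alpha\lambda\le\eta B_{i-1}$ and $(2\eta)^mK^{m-1}=4\sigma$.

Finally, both weights increase, and by the choice of $\alpha$ at least one of them is multiplied by $1+\eta$. ∎

We now obtain $K$-steps from (1). If $x_i\in X$, let $x_i'=x_i$. Otherwise, bisect the segment $[y_{i-1},x_i]$, keeping one endpoint $x_i'$ in $X$ and the other outside, until

$$\langle\nabla f(x_i'),x_i-x_i'\rangle\ge0.\tag{16}$$

In both cases set $p_i=\nabla f(x_i')$ and $\hat x_i=(x_i')^+$.

**Lemma 3.2.** *If $k$ is $\chi$-round, this procedure terminates and returns a $\chi\kappa$-step from $x_i$ for $F=g$.*

*Proof.* Suppose that bisection is needed, so that $i\ge1$. By induction, $y_{i-1}\in\operatorname{dom}g\subseteq X$. If the bisection continued forever, $x_i'$ would approach the boundary of $X$. The derivative of $f$ along the segment would tend to $+\infty$, and (16) would eventually hold.

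In all cases, Lemma 2.2 gives $p_i\in\partial g(\hat x_i)$. Let $r$ correspond to $p_i$. By (12) and (16), $\ell_i\ge r/L$. Thus $\chi r/\mu\le\chi\kappa\ell_i$, and Lemma 2.4(1) gives (13). ∎

**Theorem 3.3.** *Let Assumption 1 hold, let $k$ be $\chi$-round for a norm satisfying (10), and let $x_0\in X$. Run the scheme with the steps of Lemma 3.2, with $K=\chi\kappa$, and with $\omega=k^*(\nabla k(p_0))/L$. Define*

$$\varepsilon_i=\chi K\Big(\frac{\kappa B_0}{\sigma B_i}\Big)^{1/m},\qquad\bar x_i=\begin{cases}z_i&\text{if }\varepsilon_i<1/A_i,\\y_i&\text{otherwise.}\end{cases}$$

*Then for all $i\ge0$ we have $\bar x_i\in X$ and*

$$\tfrac1Lk(\nabla f(\bar x_i^+))\le f(\bar x_i)-f_\star\le\kappa\Big(\frac{\chi^{2m}}\sigma\Big)^{\frac1{m+1}}\Big(1+\frac{(4\sigma)^{1/m}}{2(\chi\kappa)^{1-1/m}}\Big)^{-\frac i{m+1}}\Delta_0.\tag{17}$$

*In particular, (6) holds for every isotropic $k$.*

**Remark 1.** Relative accuracy $\varepsilon\le1/2$ takes $O(\kappa^{1-1/m}\log(\kappa/\varepsilon))$ iterations, with a constant depending only on $m,\sigma,\chi$. When $k=\psi(\|\cdot\|_*)$, the constant is independent of $\psi$. The iterates also converge, since (8) gives $k^*(\mu(\bar x_i-x_\star))\le\mu(f(\bar x_i)-f_\star)$.

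**Remark 2.** The scheme commutes with translations of $f$, so it retains the translation invariance emphasized in [15]. Some change to iteration (1) is unavoidable, because (1) needs order $\kappa\log(1/\varepsilon)$ steps already on quadratics.

*Proof of Theorem 3.3.* We have $\|\hat x_0-x_\star\|\le K\ell_0$. By Lemma 2.2(2) and (7),

$$V_0\le g(\hat x_0)-f_\star+\omega=\Delta_0\le\kappa\omega=\kappa B_0(K\ell_0)^m.$$

Lemma 3.1, (15), and $f\le g$ now give

$$f(y_i)-f_\star\le\frac{\Delta_0}{A_i},\qquad\|z_i-x_\star\|\le K\ell_0\Big(\frac{\kappa B_0}{\sigma B_i}\Big)^{1/m}.\tag{18}$$

Let $r_0$ correspond to $\nabla f(x_0)$. By (12), $\ell_0\le\chi r_0/L$, so $\|z_i-x_\star\|\le\varepsilon_ir_0/L$. If $z_i$ is selected, then $\varepsilon_i<1/A_i\le1$, and Lemma 2.4(2) applies. In either case, $\bar x_i\in X$ and

$$f(\bar x_i)-f_\star\le\min\{1/A_i,\varepsilon_i\}\Delta_0.$$

By Lemma 3.1(3),

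$$\min\{1/A_i,\varepsilon_i\}^{m+1}\le\frac{\varepsilon_i^m}{A_i}=\frac{\chi^{2m}\kappa^{m+1}}\sigma\cdot\frac{B_0}{A_iB_i}\le\frac{\chi^{2m}\kappa^{m+1}}\sigma(1+\eta)^{-i}.$$

Together with (9), this proves (17). For isotropic $k$, take $(m,\sigma,\chi)=(2,1,2)$ and use $16^{1/3}<3$. ∎

When $X=\mathbb R^d$, each iteration costs one gradient. For isotropic $k$, this remains true on constrained domains. The norm is Euclidean for the rest of this section.

**Proposition 3.4.** *If $k$ is isotropic, then (16) holds after $\lceil\log_2(25\kappa^{7/2})\rceil$ halvings. Each iteration can therefore be carried out with one gradient and $O(\log2\kappa)$ tests of membership in $X$.*

*Proof.* Assume $X\ne\mathbb R^d$. By (8), $\operatorname{dom}k^*$ is a ball of finite radius, which we write as $L\varrho$, and $X$ lies within distance $\kappa\varrho$ of $x_\star$. By Lemma 2.2(1), every point at distance less than $\varrho$ from $\operatorname{dom}g$ belongs to $X$.

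Suppose that (16) fails at the inner endpoint $x'$. Put $y=y_{i-1}$, $\hat x=(x')^+$, and $w=x'-\hat x$. The vector $w$ is a positive multiple of $\nabla f(x')$, and $\|w\|\le\varrho$. Failure of (16) implies $\langle w,y-x'\rangle\ge0$, that is, $\langle w,y-\hat x\rangle\ge\|w\|^2$. For $t=1/(4\kappa^2)$,

$$\|w-t(y-\hat x)\|^2\le(1-2t)\varrho^2+t^2(2\kappa\varrho)^2=(1-t)\varrho^2.$$

Hence $x'$ is within $(1-t/2)\varrho$ of the point $\hat x+t(y-\hat x)\in\operatorname{dom}g$. The other endpoint is outside $X$, so the current segment has length at least $\varrho/(8\kappa^2)$.

By (18) and $\ell_0\le\varrho$, the initial segment has length at most $\|z_{i-1}-y\|\le3\kappa^{3/2}\varrho$. The ratio of these two bounds is $24\kappa^{7/2}$. ∎

Maddison et al. identify the design of $k$ as the main difficulty of their method. The next result removes this task for isotropic $k$.

**Proposition 3.5.** *Let $X=\mathbb R^d$, and suppose that Assumption 1 holds for some isotropic $k$ with $L/\mu\le\kappa$. Given only $x_0$, $\kappa$, $\varepsilon\in(0,1/2]$, and access to $\nabla f$, one can find $x$ with $f(x)-f_\star\le\varepsilon\Delta_0$ using*

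$$O\Big(\sqrt\kappa\,\log\frac\kappa\varepsilon\,\log\log\frac{4\kappa}\varepsilon+\big|\log\|x_0-x_\star\|\big|\Big)$$

*gradients.*

*Proof.* By increasing $L$, we may assume $L/\mu=\kappa$. At a point $x$, write $p=\nabla f(x)=sn$ with $\|n\|=1$ and $s>0$. Then $\nabla k(p)=rn$, where $r$ is a strictly increasing function of $s$. For $h>0$, let $p',s',n',r'$ be the same quantities at $\hat x=x-hn$, and let $c=\langle n,n'\rangle$. Call $h$ *admissible* if $s'\le s$ and $c\ge1/2$. Put $D=\|x-x_\star\|$.

*Short steps are admissible.* Suppose that $\beta=Lh/r\le1/2$. Monotonicity of $\nabla(Lf^*-k)$ gives $\langle p-p',(1-\beta)rn-r'n'\rangle\le0$, or

$$(1-\beta)sr+s'r'\le c\,(sr'+(1-\beta)s'r).$$

Thus $c>0$. Using $c\le1$, we get $(s-s')((1-\beta)r-r')\le0$, which rules out $s'>s$. Also, $sr'+s'r\le sr+s'r'$, so the display gives $c\ge1-\beta$. Therefore every $h\le r/(2L)$ is admissible. Since $D\le2r/\mu$ by Lemma 2.4(1), this includes every $h\le D/(4\kappa)$.

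*Constructing a step.* Let $\ell=\langle n',x-\hat x\rangle$. If $h$ is admissible, then $\langle n',\hat x-x_\star\rangle\ge0$ gives $h/2\le\ell\le D$. If moreover $2h$ is not admissible, then

$$\frac D{8\kappa}\le\frac r{4L}<h\le2D,\qquad\ell\ge\frac{r'}{8L}.\tag{19}$$

By Lemma 2.4(1) at $\hat x$, the pair $(\hat x,p')$ is then a $K$-step from $x$ for $F=f$, with $K=16\kappa$.

*Running the scheme.* Let $D_0,r_0$ refer to $x_0$. Doubling or halving from $h=1$ finds such a step length $h_0$ in $O(\log2\kappa+|\log D_0|)$ trials. Use these steps in the general scheme, with $\omega=\|p_0\|\ell_0$, where now $p_0=\nabla f(\hat x_0)$.

Convexity gives $f(\hat x_0)+\omega\le f(x_0)$ and $f(\hat x_0)-f_\star\le K\omega$. Hence $V_0\le\min\{\Delta_0,(K+1)\omega\}$, and Lemma 3.1 yields

$$f(y_i)-f_\star\le\frac{\Delta_0}{A_i},\qquad\|z_i-x_\star\|\le K^2D_0\sqrt{B_0/B_i}.$$

Since $D_0\le Kr_0/L$, the output rule of Theorem 3.3 applies with $\varepsilon_i=K^3\sqrt{B_0/B_i}$. As in that proof, the relative error is at most $K^2(1+K^{-1/2})^{-i/3}$.

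*Cost of the later searches.* Since $f(y_i)\le f(x_0)$, Lemma 2.2(3) and (19) give $\|y_i-x_0\|\le2r_0/\mu\le KD_0$. Consequently $\|x_i-x_\star\|\le K^2D_0<K^3h_0/2$, and no $h\ge K^3h_0$ is admissible at $x_i$.

If $h_-=\varepsilon h_0/K^2$ is not admissible at $x_i$, then $\|x_i-x_\star\|<4\kappa h_-\le\varepsilon r_0/L$, because $h_0\le4\kappa r_0/L$. In that case we return $x_i$, which is accurate enough by Lemma 2.4(2). Otherwise, run a binary search on the exponent in $2^jh_-$, keeping an admissible lower end and an inadmissible upper end. There are $O(\log(K/\varepsilon))$ exponents, so an adjacent pair is found in $O(\log\log(4\kappa/\varepsilon))$ trials. ∎

## 4 A power function example

### 4.1 The class of functions

Consider the reference functions

$$k(p)=\|p\|_q^b/b,\qquad1<b\le q\le2,\tag{20}$$

and let $a=b/(b-1)$ and $m=q/(q-1)$. By Lemma 2.3 with the $\ell_m$ norm, Theorem 3.3 gives complexity $O(\kappa^{1/q}\log(\kappa/\varepsilon))$.

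The case $q=2$ contains the example of [15, Section 4]. For $f(x)=\|Wx-c\|_2^a/a$ with $a>2$ and $W$ positive definite, it is shown there that Assumption 1 holds with $\kappa=(a-1)^2\operatorname{cond}(W)^{4-b}$. Our scheme reduces the factor in front of the logarithm to $O((a-1)\operatorname{cond}(W)^{2-b/2})$.

We now show that the exponent $1/q$ is optimal over the class defined by Assumption 1. The case $b=q=2$ is classical [18], so we assume $b<2$.

**Theorem 4.1.** *Let $k$ be given by (20) with $b<2$. There are $c,C>0$, depending only on $b$ and $q$, with the following property. Suppose that $\kappa=L/\mu\ge C$ and $(N+1)^{2-q}\le c\kappa$. For every deterministic method that makes $N$ queries to $(f,\nabla f)$, there is $f:\mathbb R^{N+1}\to\mathbb R$ satisfying Assumption 1 on which its output $\bar x$ obeys*

$$f(\bar x)-f_\star\ge c\exp\big(-CN/\kappa^{1/q}\big)\,(f(0)-f_\star)>0.$$

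**Remark 3.** For $q=2$ there is no restriction on $N$. Thus, for each $k=\|\cdot\|_2^b/b$ with $1<b<2$, the dimension-free complexity is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ when $\kappa$ is large and $\varepsilon\le1/\kappa$. For $q<2$, it is $\Theta(\kappa^{1/q}\log(1/\varepsilon))$ provided also that $\log(1/\varepsilon)$ is at most a small multiple of $\kappa^{1/(2-q)-1/q}$. Letting $q\downarrow1$ shows that no exponent below $1$ is valid for all reference functions.

### 4.2 Design of the hard functions

Below, $\lesssim$ and $\gtrsim$ hide positive constants depending only on $b$ and $q$. Let $d=N+1$, let $T\ge2$ satisfy $d^{2-q}\le T^q$, and put $\xi_j=(1-1/T)^j$.

Call $u\in\mathbb R^d$ a *target* if its nonzero coordinates have absolute values $\xi_1,\dots,\xi_i$ for some $1\le i\le d$. Let $u^{[s]}$ be obtained from $u$ by zeroing the coordinates of absolute value at most $s$. Summing a geometric series gives

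$$\|u-u^{[s]}\|_\infty\le s,\qquad\|u-u^{[s]}\|_2^2\le Ts^2.\tag{21}$$

Set $\gamma=8^{-1/(a-2)}/6$ and $\nu=\gamma/8$. Define a norm by $|w|^2=\nu^4\|w\|_2^2/T+\|w\|_\infty^2$ for $w\in\mathbb R^d$, and let

$$\rho_t(y)^2=\frac{\nu^4}T\|y-u^{[t/\nu]}\|_2^2+\|y-u^{[\nu t]}\|_\infty^2,\qquad g_u(y)=\sup_{t\in2^{\mathbb Z}}t^{a-2}\big(\rho_t(y)^2-t^2\big).$$

The function $g_u$ is convex. Its term at scale $t$ does not depend on coordinates of $u$ that are much smaller than $t$.

**Lemma 4.2.** *Let $u$ be a target, $y\in\mathbb R^d$, and $\rho=|y-u|$.*

1. *We have $4\gamma^{a-2}\rho^a\le g_u(y)\le2^a\rho^a$. If $\rho>0$, the supremum is attained, and only at scales $t\in[\gamma\rho,2\rho]$.*
2. *Every $p\in\partial g_u(y)$ satisfies $\|p\|_q\lesssim\rho^{a-1}$.*
3. *The function $g_u^*$ is finite and differentiable, and $C_1T^{q-1}k-g_u^*$ is convex for some $C_1=C_1(b,q)$.*

*Proof.* By (21) and the triangle inequality, $\rho_t(y)$ differs from $\rho$ by at most $\sqrt2\nu t\le t/2$. In particular, $g_u(u)=0$.

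Let $\rho>0$. A dyadic $t\in(\rho/6,\rho/3]$ contributes at least $\frac126^{2-a}\rho^a=4\gamma^{a-2}\rho^a$. Scales $t\ge2\rho$ contribute at most $0$. Scales $t<2\rho$ have $\rho_t(y)\le2\rho$ and contribute at most $4t^{a-2}\rho^2$. This proves part 1. It follows that $u$ is the unique minimizer, that $\partial g_u(u)=\{0\}$, and that $g_u^*$ is finite.

Near a point $y\ne u$, the function $g_u$ is the maximum of finitely many of the quadratics

$$P_{t,j}(z)=t^{a-2}\Big[\frac{\nu^4}T\|z-u^{[t/\nu]}\|_2^2+\big((z-u^{[\nu t]})^{(j)}\big)^2-t^2\Big],$$

where the superscript $(j)$ denotes a coordinate. So any $p\in\partial g_u(y)$ equals $\nabla P(y)$ for a convex combination $P$ of the quadratics active at $y$. Let $\theta_j$ be the total weight of those with index $j$, and let $H=\operatorname{diag}(H_j)$ be the Hessian of $P$.

Active scales lie in $[\gamma\rho,2\rho]$. For these scales, $y-u^{[t/\nu]}$ and $y-u^{[\nu t]}$ have $\ell_\infty$ norm $\lesssim\rho$, and

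$$\|y-u^{[t/\nu]}\|_q\le d^{1/q-1/2}\|y-u^{[t/\nu]}\|_2\lesssim T\rho.$$

Differentiating $P$ therefore gives

$$\|p\|_q\lesssim\rho^{a-1},\qquad|p^{(j)}|\lesssim\rho^{a-1}(1/T+\theta_j),\qquad H_j\gtrsim\rho^{a-2}(1/T+\theta_j).$$

This proves part 2. Since $(a-1)(2-b)=a-2$, we also obtain

$$\|p\|_q^{q-b}|p^{(j)}|^{2-q}\lesssim\rho^{a-2}(1/T+\theta_j)^{2-q}\lesssim T^{q-1}H_j.\tag{22}$$

Every $p\ne0$ is a subgradient at some $y\ne u$. As $P\le g_u$ with equality at $y$, conjugation gives

$$g_u^*(p+h)\le g_u^*(p)+\langle y,h\rangle+\tfrac12\langle h,H^{-1}h\rangle\quad\text{for all }h.\tag{23}$$

Hence $g_u^*$ is differentiable at $p$. It is differentiable at $0$ because $g_u$ has a unique minimizer.

If $p$ has no zero coordinate, direct differentiation and the Cauchy–Schwarz inequality give

$$\begin{aligned}\langle h,\nabla^2k(p)h\rangle&=\|p\|_q^{b-q}\Big[(q-1)\sum_j|p^{(j)}|^{q-2}(h^{(j)})^2-\frac{q-b}{\|p\|_q^q}\Big(\sum_j|p^{(j)}|^{q-2}p^{(j)}h^{(j)}\Big)^2\Big]\\&\ge(b-1)\|p\|_q^{b-q}\sum_j|p^{(j)}|^{q-2}(h^{(j)})^2.\end{aligned}$$

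By (22), $H^{-1}\preceq C_1T^{q-1}\nabla^2k(p)$ for a suitable $C_1$. By (23), the function $\Theta=C_1T^{q-1}k-g_u^*$ then satisfies

$$\liminf_{\tau\to0}\tau^{-2}\big(\Theta(p+\tau h)+\Theta(p-\tau h)-2\Theta(p)\big)\ge0.$$

A continuous function on an interval with this property at every interior point is convex. Indeed, after adding any affine function and any positive quadratic, it cannot have an interior maximum.

A line not contained in a coordinate hyperplane has only finitely many points with a zero coordinate. On such a line, $\Theta$ is differentiable and piecewise convex, hence convex. The remaining lines follow by continuity. ∎

Put $L_0=C_2T$, with $C_2$ chosen below, and define

$$f_u=(g_u^*+k/L_0)^*.$$

Its conjugate is finite, differentiable, strictly convex, and superlinear, so $f_u$ is finite and Legendre. By Lemma 4.2(3), it satisfies Assumption 1 with constants $L_0$ and $\mu_0=(C_1T^{q-1}+1/L_0)^{-1}$. Their ratio is

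$$L_0/\mu_0=1+C_1C_2T^q.\tag{24}$$

Moreover, $p=\nabla f_u(x)$ if and only if

$$x=y+\nabla k(p)/L_0\quad\text{for some }y\text{ with }p\in\partial g_u(y),\tag{25}$$

and in that case $f_u(x)=g_u(y)+k^*(\nabla k(p))/L_0$.

By Lemma 4.2(2), $\|\nabla k(p)\|_\infty\le\|p\|_q^{b-1}\lesssim|y-u|$. We choose $C_2=C_2(b,q)$ so that (25) implies

$$\|x-y\|_\infty\le\delta|y-u|/T,\qquad\text{where }\delta=\nu\gamma/16.\tag{26}$$

### 4.3 Lack of a faster scheme

*Proof of Theorem 4.1.* Choose $T$ so that (24) equals $\kappa$. For suitable $c$ and $C$, the hypotheses ensure $T\ge2$ and $d^{2-q}\le T^q$. Replacing $f$ by $\beta f(\cdot/\beta)$ multiplies $f^*$ by $\beta$, so we may assume $(\mu,L)=(\mu_0,L_0)$. We treat the output of the method as query number $d=N+1$.

Start with $u_0=0$. Given the $i$th query $x$, let $j_i$ be an unused index maximizing $|x^{(j)}|$. Obtain $u_i$ from $u_{i-1}$ by setting coordinate $j_i$ to $\pm\xi_i$, with the sign chosen so that

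$$|x^{(j_i)}-u_i^{(j_i)}|=|x^{(j_i)}|+\xi_i.\tag{27}$$

Answer the query using $f_{u_i}$. We claim that all answers agree with $f_u$, where $u=u_d$.

Fix $i$, let $(y,p)$ satisfy (25) for $u_i$ and the $i$th query $x$, and put $\rho=|y-u_i|$. By (26) and (27), $\xi_i\le2\rho$, so $\rho>0$. Since $|u-u_i|\le\sqrt2\xi_i$,

$$|y-u|\ge\max\{\xi_i-\delta\rho,\ \rho-\sqrt2\xi_i\}>\rho/4.$$

For the last inequality, consider the cases $\xi_i\ge\rho/2$ and $\xi_i<\rho/2$ separately. Thus every $y'$ close enough to $y$ satisfies

$$|y'-u|>\rho/4,\qquad|y'-u_i|>\rho/4,\qquad\|y'-x\|_\infty\le2\delta\rho/T.$$

By Lemma 4.2(1), the suprema defining $g_u(y')$ and $g_{u_i}(y')$ may both be restricted to $t\ge\gamma\rho/4$. We compare their terms at such a scale.

The Euclidean parts agree, because $t/\nu\ge2\rho\ge\xi_i$ implies $u^{[t/\nu]}=u_i^{[t/\nu]}$. If $\nu t\ge\xi_i$, the $\ell_\infty$ parts agree for the same reason.

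Otherwise, $\xi_i>\nu t\ge4\delta\rho$. Coordinate $j_i$ then survives the truncation, and it contributes at least

$$|x^{(j_i)}|+\xi_i-2\delta\rho/T$$

to both $\ell_\infty$ norms. By the choice of $j_i$, each coordinate where $u$ and $u_i$ differ contributes at most

$$|x^{(j_i)}|+(1-1/T)\xi_i+2\delta\rho/T$$

to either norm. This is smaller, so the $\ell_\infty$ parts agree in this case too.

Therefore $g_u=g_{u_i}$ near $y$. The pair $(y,p)$ then satisfies (25) for $u$, so $f_u$ and $f_{u_i}$ have the same value and gradient at $x$. This proves the claim.

For $i=d$, the bound $\xi_d\le2\rho$ and Lemma 4.2(1) give

$$f_u(\bar x)\ge g_u(y)\gtrsim\xi_d^a\ge e^{-2a(N+1)/T}.$$

Finally, $f_u$ has minimum value $0$, attained only at $u\ne0$, and $f_u(0)\le g_u(0)\le2^a|u|^a\lesssim1$. Since $T\ge2$ and $T\gtrsim\kappa^{1/q}$, the theorem follows. ∎
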